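# Minimax feature screening for ultrahigh dimensional binary data from short documents

Claude

*Autonomous unpublished manuscript*

Short documents yield binary feature vectors that are very long but almost entirely zero. In this article, we determine how much Bayes accuracy must be lost when $n$ labeled documents are used to reduce $p$ words to $m$. We assume a naive Bayes model with a fixed number of classes, at most $d$ relevant words and expected document length at most $L$, where $L\ge1$. For $4d\le m\le p/2$, the minimax loss has order
$$\min\Big\{1,\ \sqrt{\frac dn\log\Big(1+\frac{\min(dL,p)}m\Big)}+\frac dn\Big\}.$$
If $m$ is also below a small multiple of $\min(nL,p)$, the worst-case loss of mutual information screening follows the same formula with $nL$ in place of $dL$, and can be polynomially larger. Ranking words by frequency divided by exact p-value attains the minimax rate when $p\ge dL$. For two equally likely classes and $\max(dL,d^2)\ll m\ll\min(nL,p)$, it also attains the exact minimax constant, which we identify. Lastly, the minimax excess risk of classification is shown to depend on the dimension only through $\min(L,p/d)$, up to constant factors.

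**AMS 2000 subject classifications:** Primary 62C20; secondary 62F07, 62H30.

**Keywords and phrases:** Feature screening, Minimax lower bound, Mutual information, Naive Bayes, Weighted p-value.

## 1. INTRODUCTION

Text is a major source of ultrahigh dimensional data. A document is often recorded as a binary vector that indicates which words it contains, and most of the vocabulary is discarded before a classifier is trained. Following Fan and Lv [7], this is usually done by ranking marginal statistics and keeping a short list. For categorical features, [12] studied ranking by Pearson's chi-square. Guan, Shan and Guo [10] derived ranking by mutual information from an $L_0$-penalized naive Bayes likelihood. They proved that a BIC-type cutoff retains every relevant feature with probability tending to one, provided that $\log p=o(n)$ and a boundedness assumption holds.

The limits of feature selection have been studied under several criteria. Sharp results on support recovery are given by [4] for Gaussian means and by [8] for chi-square models. The boundary of successful classification with rare and weak Gaussian features is studied in [5, 15], and [6] treats the detection of sparse differences between two frequency tables. For sparse logistic regression, [1] obtained the minimax excess risk $\{d\log(ep/d)/n\}^{1/2}$ over worst-case designs. None of these results gives the accuracy that a list of prescribed size must lose when feature frequencies differ widely.

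This question is raised by the application in [10]. Its documents are very short telephone records, and most words in them are rare. The boundedness assumption of [10], however, keeps every word probability above a constant, so that a document contains a fixed fraction of the vocabulary on average. We replace that assumption by a bound $L$ on the expected document length, require no minimum signal strength, and judge a list by the Bayes accuracy that it loses.

For a fixed number of classes, we prove a lower bound for all screening rules and show that it is attained. Mutual information screening does not attain it in general. For example, let $d$ and $L$ be fixed, let $p\ge n$, and take the customary list size $n/\log n$. The worst-case loss of mutual information screening then has order $(\log\log n/n)^{1/2}$, whereas the optimal order is $(\log n)^{1/2}/n$. An optimal ranking here divides the frequency of each word by its p-value. It has no tuning parameter, and for two equally likely classes it is asymptotically minimax including the constant.

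Several ingredients have precedents. Weighted p-values are studied in [9], and weights based on a covariate such as a total count are used in [13]. The value of document frequency for text classification was observed empirically in [17], and [14] combines frequency with a measure of association. Learning bounds that depend on the number of active attributes, and not on their total number, appear in the infinite attribute model of [3]. To our knowledge, the minimax screening loss, its exact constant and the suboptimality of mutual information for this loss are new.

Section 2 presents the weighted ranking and the minimax results. Section 3 analyzes existing methods under the same criterion, and Section 4 concludes. The proofs are in the Appendices.

## 2. METHODOLOGY

### 2.1 Model and notations

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\{0,1\}^p\times\{1,\dots,K\}$, where $P(Y=k)=\pi_k>0$ and
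$$P(X=x\mid Y=k)=\prod_{j=1}^p\theta_{kj}^{x_j}(1-\theta_{kj})^{1-x_j}.\tag{1}$$
Put $\theta_j=\sum_k\pi_k\theta_{kj}$. The set of relevant words is $\mathcal M_T=\{j:\theta_{kj}\ne\theta_j\text{ for some }k\}$.

**Basic Setting:** The number of classes $K\ge2$ is fixed. For an integer $d\ge1$ and a real $L\ge1$, the class $\mathcal P$ consists of all models (1) with
$$|\mathcal M_T|\le d,\qquad\sum_{j=1}^p\theta_j\le L.$$
There is no further restriction on $\pi_k$ or on $\theta_{kj}\in[0,1]$. The letters $c$ and $C$ denote positive constants that depend only on $K$, and $a\asymp b$ means $cb\le a\le Cb$.

Let $R(\mathcal M)$ be the Bayes error based on the words in $\mathcal M$, and let $R^*$ be the Bayes error based on all words. The *screening loss* is
$$\Delta(\mathcal M)=R(\mathcal M)-R^*.$$
It decreases as $\mathcal M$ grows. Every classifier that reads only the words in $\mathcal M$ has excess risk at least $\Delta(\mathcal M)$, however it is trained.

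Let $n_k$ be the size of class $k$ in the sample, $N_{kj}$ the number of its documents containing word $j$, and $N_j=\sum_kN_{kj}$. Write $\hat\pi_k=n_k/n$, $\hat\theta_{kj}=N_{kj}/n_k$ and $\hat\theta_j=N_j/n$. Empty classes are left out of sums weighted by $\hat\pi_k$. The empirical mutual information is
$$\hat I_j=\sum_k\hat\pi_k\,\mathrm{kl}(\hat\theta_{kj},\hat\theta_j),$$
where $\mathrm{kl}$ is the Kullback–Leibler divergence between Bernoulli laws.

### 2.2 Feature screening by frequency weighting

Let $\hat I_j^*$ be the value of $\hat I_j$ after a uniformly random permutation of the $j$-th column of the data. The exact conditional p-value of word $j$ is $q_j=P(\hat I_j^*\ge\hat I_j\mid\text{data})$. We propose the score
$$W_j=\hat\theta_j/q_j.\tag{2}$$
Computing $q_j$ requires a sum over at most $(n+1)^{K-1}$ tables. A closed-form alternative is
$$W_j'=\hat\theta_j\exp(n\hat I_j/4).$$
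Ranking by $W'_j$ gives the solution path of an $L_0$-penalized likelihood like that of [10], with the price $n\lambda$ of word $j$ changed to $n\lambda+4\log(1/\hat\theta_j)$, $\lambda\in\mathbb R$.

Denote by $\widehat{\mathcal M}^W_m$ and $\widehat{\mathcal M}^I_m$ the $m$ words with the largest $W_j$ and the largest $\hat I_j$, respectively. Ties are broken arbitrarily, and all words are kept if $m\ge p$. Define
$$\psi(A)=\min\Big\{1,\ \sqrt{\frac dn\log\Big(1+\frac Am\Big)}+\frac dn\Big\}.$$
The infima below range over all rules, which may be randomized and may use $d$ and $L$.

**Theorem 1.** *Under the basic setting, let $4d\le m\le p/2$. Then*
$$\inf_{|\widehat{\mathcal M}|\le m}\ \sup_{\mathcal P}E\Delta(\widehat{\mathcal M})\asymp\psi(\min\{dL,p\}).$$
*If $p\ge dL$, this rate is attained by $\widehat{\mathcal M}^W_m$. In all cases it is attained by $\widehat{\mathcal M}^W_{\lfloor m/2\rfloor}\cup\widehat{\mathcal M}^I_{\lfloor m/2\rfloor}$. Both statements also hold with $W'_j$ in place of $W_j$.*

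The theorem is nonasymptotic and places no upper limit on $p$. For $dL\le m\le nL$, the rate is $d\{L/(nm)\}^{1/2}$. Inside this range, the next theorem gives the exact constant for two equally likely classes when $d^2=o(m)$. Let $Z$ be standard normal and define
$$\gamma=\sup_{t,z>0}\ z\,\{P(|Z|>t)\}^{1/2}\,P(|Z+z|\le t),$$
whose numerical value is about $0.28$.

**Theorem 2.** *Let $K=2$, and let $\mathcal P_{1/2}$ be the part of $\mathcal P$ with $\pi_1=\pi_2=1/2$. Suppose that $\max\{dL,d^2\}=o(m)$ and $m=o(\min\{nL,p\})$ as $n\to\infty$. Then*
$$\inf_{|\widehat{\mathcal M}|\le m}\ \sup_{\mathcal P_{1/2}}E\Delta(\widehat{\mathcal M})\ \sim\ \sup_{\mathcal P_{1/2}}E\Delta(\widehat{\mathcal M}^W_m)\ \sim\ \gamma\,d\sqrt{\frac L{nm}}.$$

### 2.3 Classification after screening

When the same sample must also train the classifier, an estimation error is added to the screening loss. Consider the following procedure, which uses three disjoint subsamples of size $n'=\lfloor n/3\rfloor$.

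1. On the first subsample, form $\mathcal M_i=\widehat{\mathcal M}^W_{2^i}\cup\widehat{\mathcal M}^I_{2^i}$ for $i=1,2,\dots$, stopping once $2^i\ge p$.
2. On the second, fit a naive Bayes classifier on each $\mathcal M_i$ by maximum likelihood, breaking ties arbitrarily.
3. On the third, choose the $i$ that minimizes the empirical error plus $(i/n')^{1/2}$.

Write $\mathrm{err}(g)=P\{g(X)\ne Y\}$ for the error of a classifier $g$ on a new document.

**Theorem 3.** *Under the basic setting, let $d\le p$. Then, with the infimum taken over all classifiers,*
$$\inf_{\hat g}\ \sup_{\mathcal P}\{E\,\mathrm{err}(\hat g)-R^*\}\asymp\min\Big\{1,\ \sqrt{\frac dn\log\big(1+\min\{L,p/d\}\big)}\Big\}.$$
*For $n\ge3$, the above procedure attains this rate without knowledge of $d$ or $L$.*

For $L=p$, this agrees with the rate of [1]. For $p\ge dL$, uniformly consistent classification is possible if and only if $d\log(1+L)=o(n)$, whatever the size of the vocabulary.

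## 3. COMPARATIVE STUDIES

### 3.1 Competitive methods

We consider three rankings. They use $\hat I_j$, its version $\hat I_j^{DT}$ based on the double truncated estimators of [10], and Pearson's statistic
$$\chi_j^2=\sum_k\frac{n_k(\hat\theta_{kj}-\hat\theta_j)^2}{\hat\theta_j(1-\hat\theta_j)},$$
with $0/0=0$. When no class is empty, double truncation replaces each $N_{kj}$ by $\max\{N_{kj},1\}$. We also consider the model $\widehat{\mathcal M}_{BIC}$ of [10]. It consists of the top-ranked word and the words with $2n\hat I_j^{DT}>(K-1)\log n$.

**Theorem 4.** *Under the basic setting, there are constants $c_0,n_0>0$, depending only on $K$, with the following properties.*

*(i) If $4d\le m\le c_0\min\{nL,p\}$, then*
$$\sup_{\mathcal P}E\Delta(\widehat{\mathcal M}^I_m)\asymp\psi(\min\{nL,p\}).$$
*The lower bound also holds for the top $m$ words by $\hat I^{DT}_j$ or by $\chi^2_j$. It remains true if words seen fewer than five times are deleted first, as in [10].*

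*(ii) If $2\le d\le p$ and $n\ge n_0$, then*
$$\sup_{\mathcal P}E\Delta(\widehat{\mathcal M}_{BIC})\ge c\min\{1,\sqrt{d\log n/n}\}.$$

Since $\Delta$ is monotone, the lower bound in (i) covers every data-dependent cutoff that keeps at most $m$ words. For fixed $d\ge2$ and $L$, part (ii) shows that every classifier built on $\widehat{\mathcal M}_{BIC}$ misses the rate of Theorem 3 by a factor of order at least $\sqrt{\log n}$.

### 3.2 An example

Let $d$ and $L$ be fixed and let $p\ge n\to\infty$. Table 1 evaluates Theorems 1 and 4.

*Table 1. Orders of the worst-case screening loss*

| List size $m$ | Minimax, attained by $W_j$ | Mutual information |
|---|---|---|
| $4d$ | $n^{-1/2}$ | $(\log n/n)^{1/2}$ |
| $\lfloor n^\alpha\rfloor$, $0<\alpha<1$ | $n^{-(1+\alpha)/2}$ | $(\log n/n)^{1/2}$ |
| $\lfloor n/\log n\rfloor$ | $(\log n)^{1/2}/n$ | $(\log\log n/n)^{1/2}$ |

To guarantee a loss of order $n^{-1/2}$, the weighted ranking needs $4d$ words, while mutual information needs a number proportional to $n$.

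An informal explanation is as follows. A word of small frequency $\theta$, whose class difference is $z$ standard errors, is worth about $z\sqrt{\theta/n}$ in accuracy. Its mutual information is about $z^2/(2n)$, which does not involve $\theta$. Mutual information therefore spends its list on chance fluctuations among the many rare words, although these words would be worth little even if they were relevant.

## 4. CONCLUDING REMARKS

We have determined the minimax screening loss and the minimax excess risk in the sparse naive Bayes model with a bound on expected document length. The results do not contradict the theorems of [10], whose assumptions exclude rare words and weak signals. They are worst-case statements, and we make no empirical claim about a particular corpus. A screening loss below $\sqrt{d/n}$ is mainly useful when a pilot sample selects the vocabulary and a larger sample trains the classifier. With a single sample, the gain proved here is logarithmic.

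Two problems remain open. The first is the dependence of the rates on a growing number of classes. The second is the exact constant when $K\ge3$ or when $d^2$ is not small compared with $m$.

## APPENDIX A. TECHNICAL LEMMAS

Let $h^2(a,b)=(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2$, and let TV denote total variation distance. We use the inequalities of Pinsker and Fano and the following standard facts; see [16, Chapter 2]. Squared Hellinger distance is convex and is at most the Kullback–Leibler divergence, which is at most the chi-square divergence. In particular,
$$h^2(a,b)\le\mathrm{kl}(a,b)\le\frac{(a-b)^2}{b(1-b)}.$$
For product measures, TV is at most the sum of the coordinatewise TV distances, and $\mathrm{TV}^2$ is at most the sum of the coordinatewise squared Hellinger distances.

**Lemma 1.** *For any data, $E\{\exp(n\hat I_j^*/4)\mid\text{data}\}\le2^{K-1}$. Hence $W_j'\le2^{K-1}W_j$.*

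PROOF: Let $D$ denote Kullback–Leibler divergence. Theorem I.3 of [2] states that the empirical law $U$ of $N$ independent draws from a law $\pi$ on $K$ points satisfies $E\exp\{aND(U\|\pi)\}\le(1-a)^{-(K-1)}$ for $0\le a<1$.

The same bound holds for sampling without replacement, by the convex comparison of Hoeffding [11]. To see this, draw $N$ documents with replacement, and complete the distinct ones at random to a set of size $N$. This set is uniformly distributed. Given the set, each of its members has expected multiplicity one, by symmetry. Jensen's inequality for the convex function $\exp\{aND(\cdot\|\pi)\}$ then gives the claim.

Now $n\hat I^*_j=N_jD(U_1\|\hat\pi)+(n-N_j)D(U_0\|\hat\pi)$, where $U_1$ and $U_0$ are the label distributions of the documents with and without the word. Each arises from sampling without replacement. The Cauchy–Schwarz inequality and the case $a=1/2$ prove the first assertion. Markov's inequality then gives $q_j\le2^{K-1}\exp(-n\hat I_j/4)$. ∎

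**Lemma 2.** *Let $m\ge2d$ and $r=m-d+1$. Let $w^*$ be the $r$-th largest $W_j$ among the irrelevant words, or zero if there are fewer than $r$ of them. Every relevant word outside $\widehat{\mathcal M}^W_m$ has $W_j\le w^*$, and $Ew^*\le4eL/m$. If $d=o(m)$, then $E(mw^*/L-1)_+\to0$ uniformly over $\mathcal P$.*

PROOF: A list of size $m$ that omits a relevant word contains at least $r$ irrelevant words. This proves the first claim.

Given the labels, the columns are independent. For an irrelevant word, $q_j$ is a valid p-value given the labels and $N_j$. Hence $P(W_j\ge w\mid\text{labels})\le\theta_j/w$ for $w>0$. The number of irrelevant words with $W_j\ge xL/m$ is therefore, conditionally, a sum of independent indicators with total mean at most $m/x$. Since $r\ge\max\{2,m/2\}$,
$$P(mw^*/L\ge x)\le(m/x)^r/r!\le(2e/x)^2\qquad(x\ge2e).$$
Integration gives the bound on $Ew^*$. If $d=o(m)$, then $m\to\infty$ and $r/m\to1$. For each $x>1$, Chebyshev's inequality shows that $P(mw^*/L\ge x)\to0$ uniformly. Dominated convergence completes the proof. ∎

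For the next lemma, define
$$\eta_j^2=\sum_k\hat\pi_kh^2(\theta_{kj},\hat\theta_{kj}),\quad g_j^2=\sum_k\hat\pi_kh^2(\theta_{kj},\hat\theta_j),\quad u_j=\sum_k\hat\pi_k|\theta_{kj}-\hat\theta_j|,$$
and $\xi=\sum_k\pi_k\mathbb 1(\hat\pi_k<\pi_k/2)$.

**Lemma 3.** *We have $E\eta_j^2\le K/n$, $E\xi\le4K/n$, and*
$$g_j^2\le2(\eta_j^2+\hat I_j),\qquad u_j\le2\{\hat\theta_j(1+n\hat I_j)\}^{1/2}(\eta_j^2+1/n)^{1/2}+\eta_j^2.\tag{3}$$
*For every $\mathcal M$ and every partition $T_1\cup T_2$ of $T=\mathcal M_T\setminus\mathcal M$,*
$$\Delta(\mathcal M)\le2\Big(\sum_{j\in T_1}g_j^2\Big)^{1/2}+2\sum_{j\in T_2}u_j+\xi.\tag{4}$$

PROOF: The chi-square bound gives $E\{h^2(\hat\theta_{kj},\theta_{kj})\mid\text{labels}\}\le1/n_k$, so $E\eta_j^2\le K/n$. Chebyshev's inequality gives the bound on $E\xi$. The bound on $g_j^2$ follows from the triangle inequality and $h^2\le\mathrm{kl}$.

Since $|a-b|\le h(a,b)(\sqrt a+\sqrt b)\le2\sqrt b\,h(a,b)+h^2(a,b)$, the Cauchy–Schwarz inequality yields
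$$\sum_k\hat\pi_k|\theta_{kj}-\hat\theta_{kj}|\le2\hat\theta_j^{1/2}\eta_j+\eta_j^2,\qquad\sum_k\hat\pi_k|\hat\theta_{kj}-\hat\theta_j|\le2(\hat\theta_j\hat I_j)^{1/2}.$$
Also $\eta_j+\hat I_j^{1/2}\le(1+n\hat I_j)^{1/2}(\eta_j^2+1/n)^{1/2}$. This proves (3).

Let $P_{k,T}$ be the law of the words in $T$ in class $k$. Irrelevant words do not affect the Bayes error, so
$$1-R^*=\sum_{x,y}\max_k\pi_kP_{k,\mathcal M}(x)P_{k,T}(y).$$
For any law $Q$ on $\{0,1\}^T$, inserting $P_{k,T}\le Q+(P_{k,T}-Q)_+$ gives
$$\Delta(\mathcal M)\le\sum_k\pi_k\mathrm{TV}(P_{k,T},Q).\tag{5}$$
Take $Q$ to be the product of the Bernoulli$(\hat\theta_j)$ laws. Classes with $\hat\pi_k<\pi_k/2$ contribute at most $\xi$. For the others, use $\pi_k\le2\hat\pi_k$ and
$$\mathrm{TV}(P_{k,T},Q)\le\Big\{\sum_{j\in T_1}h^2(\theta_{kj},\hat\theta_j)\Big\}^{1/2}+\sum_{j\in T_2}|\theta_{kj}-\hat\theta_j|.$$
Jensen's inequality now gives (4). ∎

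**Lemma 4.** *For $m\ge2d$, uniformly over $\mathcal P$,*
$$E\Delta(\widehat{\mathcal M}^W_m)\le C\psi(dL),\tag{6}$$
$$E\Delta(\widehat{\mathcal M}^I_m)\le C\sqrt{\frac dn\log\Big(2+\frac{\min\{nL,p\}}m\Big)}.\tag{7}$$
*Inequality (6) also holds for the ranking by $W'_j$.*

PROOF: For either weighted ranking, there is a random variable $w$ with $Ew\le CL/m$ such that every omitted relevant word satisfies
$$\hat\theta_j\exp(n\hat I_j/4)\le w.$$
For $W_j$, take $w=2^{K-1}w^*$ and use Lemmas 1 and 2. For $W_j'$, take $w=r^{-1}\sum_{j\notin\mathcal M_T}W'_j$. Its mean is at most $2^{K-1}L/r$ by Lemma 1, applied conditionally on the labels and $N_j$.

Since $\log(1+e^x)\ge\log2+x/2$, an omitted relevant word with $\hat\theta_j>0$ has $1+n\hat I_j\le8\log(1+w/\hat\theta_j)$. Put $\ell=\log(1+dw)$. Let $T_1$ contain the omitted relevant words with $\hat\theta_j>1/d$, and let $T_2$ contain the rest. The function $x\log(1+w/x)$ is nondecreasing in $x$, so
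$$1+n\hat I_j\le8\ell\quad(j\in T_1),\qquad\hat\theta_j(1+n\hat I_j)\le8\ell/d\quad(j\in T_2).$$
Let $S=\sum_{j\in\mathcal M_T}(\eta_j^2+1/n)$. By (3), $g_j^2\le2(1+n\hat I_j)(\eta_j^2+1/n)$. Hence
$$\sum_{T_1}g_j^2\le16\ell S,\qquad\sum_{T_2}u_j\le2\sqrt{8\ell S}+S.$$
Thus (4) gives $\Delta\le C\sqrt{\ell S}+2S+\xi$. We have $ES\le(K+1)d/n$, and Jensen's inequality gives $E\ell\le C\log(1+dL/m)$. The Cauchy–Schwarz inequality and $\Delta\le1$ prove (6).

For (7), let $V=\sum_{j\notin\mathcal M_T}\mathbb 1(N_j>0)\exp(n\hat I_j/4)$. By Lemma 1,
$$EV\le2^{K-1}\sum_jP(N_j>0)\le2^{K-1}\min\{nL,p\}.$$
If a relevant word with $\hat I_j>0$ is omitted, then $r$ irrelevant words have scores at least as large, and all of them occur in the sample. So every omitted relevant word has $n\hat I_j\le4\log(1+V/r)$. Apply (3) and (4) with $T_2=\emptyset$, followed by Jensen's inequality. ∎

All our lower bounds use *two-group models*. In these, $\pi_k=1/K$, class 1 has feature law $P_1$, and all other classes have feature law $P_0$. Then
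$$1-R(\mathcal M)=\{1+\mathrm{TV}(P_{1,\mathcal M},P_{0,\mathcal M})\}/K.\tag{8}$$

**Lemma 5.** *Let $0\le x_0<x_1\le1/(2d)$, and let $v_i$ be the TV distance between the $i$-fold products of Bernoulli$(x_0)$ and Bernoulli$(x_1)$. Then $v_{i+1}-v_i\ge(x_1-x_0)(1-dx_1)^2$ for $0\le i<d$. Consequently, if a two-group model has $d$ relevant words, all with probability $x_0$ in one group and $x_1$ in the other, then*
$$\Delta(\mathcal M)\ge K^{-1}|\mathcal M_T\setminus\mathcal M|\,(x_1-x_0)(1-dx_1)^2.$$

PROOF: For $1\le s\le i\le d$, the function $x^s(1-x)^{i-s}$ increases on $[0,1/d]$. Every nonzero vector is therefore more likely under $x_1$, and $v_i=(1-x_0)^i-(1-x_1)^i$. It follows that
$$v_{i+1}-v_i=\int_{x_0}^{x_1}(1-x)^{i-1}\{1-(i+1)x\}\,dx\ge(x_1-x_0)(1-dx_1)^2.$$
The last assertion follows from (8). ∎

## APPENDIX B. PROOF OF THEOREM 1

The upper bounds follow from Lemma 4 and the monotonicity of $\Delta$. Use (6) if $dL\le p$, and use (7) with $m\le p/2$ otherwise.

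For the lower bound, we use a standard block prior with a list form of Fano's inequality. Form $d$ disjoint blocks of $B$ words, and give all remaining words probability zero. In each block $b$, choose a word $J_b$ uniformly and independently. Every word in a block has probability $\theta$ in every class, except that $J_b$ has probability $\theta+\delta$ in class 1. These two-group models lie in $\mathcal P$ if
$$dB\le p,\qquad dB\theta\le L/2,\qquad\theta+\delta\le1/(2d).\tag{9}$$
Given a rule with $|\widehat{\mathcal M}|\le m$, put
$$\alpha_b=P(J_b\in\widehat{\mathcal M}),\qquad\beta_b=B^{-1}E|\widehat{\mathcal M}\cap\text{block }b|.$$
Let $\alpha$ and $\beta$ be their averages over $b$, so that $\beta\le m/(dB)$. By Lemma 5,
$$\alpha\le5/6\quad\text{implies}\quad E\Delta(\widehat{\mathcal M})\ge d\delta/(24K).\tag{10}$$

*The square-root term.* Let $A=\min\{dL,p\}$, and choose
$$B=\Big\lfloor\frac{\max\{2m,A\}}d\Big\rfloor,\quad\theta=\min\Big\{\frac1{4d},\frac L{2dB}\Big\},\quad\kappa=\frac1{20}\log\frac{dB}m,\quad\delta=\min\Big\{\theta,\sqrt{\frac{\theta\kappa}n}\Big\}.$$
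Then (9) holds. Also $dB\ge\frac78\max\{2m,A\}$, so $\beta\le4/7$. Comparing with the model in which block $b$ has no relevant word, we obtain
$$I(J_b;\text{data})\le\frac nK\,\mathrm{kl}(\theta+\delta,\theta)\le\frac{n\delta^2}\theta\le\kappa.\tag{11}$$
If $J_b$ and $\widehat{\mathcal M}$ were independent, the event $J_b\in\widehat{\mathcal M}$ would have probability $\beta_b$. Data processing gives $\mathrm{kl}(\alpha_b,\beta_b)\le\kappa$, and convexity gives $\mathrm{kl}(\alpha,\beta)\le\kappa$.

Suppose that $\alpha>5/6$. Pinsker's inequality and $\mathrm{kl}(\alpha,\beta)\ge\alpha\log(1/\beta)-\log2$ then give
$$\mathrm{kl}(\alpha,\beta)\ge\max\Big\{\frac1{18},\ \frac56\log\frac{dB}m-\log2\Big\}\ge\frac1{18}\log\frac{dB}m>\kappa,$$
a contradiction. Hence (10) applies. Since $d\theta\ge\frac14\min\{1,A/m\}$ and $\kappa\ge c\log(2+A/m)$, we get
$$\sup_{\mathcal P}E\Delta(\widehat{\mathcal M})\ge c\min\Big\{1,\ \frac Am,\ \sqrt{\frac dn\log\Big(1+\frac Am\Big)}\Big\}.\tag{12}$$

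*The term $d/n$.* Take $B=\lfloor2m/d\rfloor$, $\theta=0$ and $\delta=1/(2\max\{n,d\})$. Again (9) holds and $\beta\le4/7$. The word $J_b$ occurs in the sample with probability at most $n\delta/K\le1/4$. When it does not occur, its posterior law is uniform on the block. Thus $\alpha\le1/4+4/7<5/6$, and (10) gives
$$\sup_{\mathcal P}E\Delta(\widehat{\mathcal M})\ge c\min\{1,d/n\}.\tag{13}$$

If $A/m\ge d/n$, the square root in (12) is at most $A/m$, so the term $A/m$ can be dropped. Then (12) and (13) give the bound $c\psi(A)$. If $A/m<d/n$, the square root is at most $d/n$, and (13) suffices. ∎

## APPENDIX C. PROOF OF THEOREM 2

Put $w_0=L/m$. The assumptions give $dw_0\to0$ and $nw_0\to\infty$. Write $\bar F(t)=P(|Z|>t)$.

*Upper bound.* Inequality (5) with $Q=P_{2,T}$ gives $\Delta(\mathcal M)\le\frac12\sum_{j\in T}|\theta_{1j}-\theta_{2j}|$. Take any sequence of models in $\mathcal P_{1/2}$ and any relevant word $j$ in each. Define
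$$O=\{W_j\le w^*\},\qquad a_n=\frac{\theta_j}{w_0},\qquad z_n=\frac{|\theta_{1j}-\theta_{2j}|}2\sqrt{\frac n{\theta_j}},\qquad\rho_n=z_n\sqrt{a_n}\,P(O).$$
By Lemma 2, this word contributes at most $\rho_n\sqrt{w_0/n}$ to the expected bound. It therefore suffices to prove $\limsup\rho_n\le\gamma$. By passing to subsequences, assume that $a_n\to a$ and $z_n\to z$ in $[0,\infty]$.

Except on an event of probability $O(1/n)$, both $\hat\pi_k$ are at least $1/4$, and then $|\theta_{1j}-\theta_{2j}|\le4u_j$. On $O$, Lemma 1 gives $\hat\theta_j(1+n\hat I_j)\le Cw^*\exp(-n\hat I_j/8)$. By (3), the Cauchy–Schwarz inequality and Lemma 2,
$$\rho_n\le C\Big\{E\Big(\frac{w^*}{w_0}e^{-n\hat I_j/8}\mathbb 1_O\Big)\Big\}^{1/2}+\frac C{\sqrt{nw_0}}\le C\big\{E\big(e^{-n\hat I_j/8}\mathbb 1_O\big)\big\}^{1/2}+o(1).\tag{14}$$

There are three boundary cases.

- Suppose $z=\infty$. When both $\hat\pi_k\ge1/4$, we have $z_n^2\le nh^2(\theta_{1j},\theta_{2j})\le8ng_j^2\le16n(\eta_j^2+\hat I_j)$. Hence $n\hat I_j\to\infty$ in probability, and $\rho_n\to0$ by (14).
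- Suppose $a=\infty$. Then $W_j/w_0\ge\hat\theta_j/w_0\to\infty$ in probability. Hence $P(O)\to0$, and $\rho_n\to0$ by (14).
- Suppose $a=0$ and $z<\infty$. Then $\rho_n\le z_n\sqrt{a_n}\to0$.

In the remaining case, $0<a<\infty$ and $z<\infty$. Then $\theta_j\to0$, $n\theta_j\to\infty$ and $\theta_{kj}/\theta_j\to1$. Define
$$Z_n=(n\hat\pi_1\hat\pi_2/\hat\theta_j)^{1/2}(\hat\theta_{1j}-\hat\theta_{2j}).$$
By the binomial central limit theorem, $|Z_n|$ converges in law to $|Z+z|$.

Consider any sequence of margins with $N_j\to\infty$, $N_j/n\to0$ and $\hat\pi_1\to1/2$. Taylor expansion gives $2n\hat I_j=Z_n^2+o(1)$, uniformly over tables with bounded $Z_n$. Under permutation, $N_{1j}$ is hypergeometric with variance asymptotic to $N_j/4\to\infty$, so the permuted $Z_n$ is asymptotically standard normal. The observed margins satisfy these conditions in probability. Therefore $q_j-\bar F(|Z_n|)\to0$ in probability, and $W_j/w_0$ converges in law to $a/\bar F(|Z+z|)$.

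By Lemma 2, $\limsup P(O)\le P\{\bar F(|Z+z|)\ge a\}$. This is zero if $a\ge1$. Otherwise $a=\bar F(t)$ for some $t>0$, and
$$\limsup\rho_n\le z\bar F(t)^{1/2}P(|Z+z|\le t)\le\gamma.$$

*Lower bound.* Fix $t,z>0$ and set
$$a=\bar F(t),\qquad B=\lfloor m/(ad)\rfloor,\qquad\theta=L/(dB)\sim aw_0,\qquad\delta=z\sqrt{\theta/n}=o(\theta).$$
Use $d$ blocks with base probability $\theta$ and indices $J_b$ as in Appendix B. Draw one uniform sign $\sigma$, common to all blocks. Give $J_b$ probability $\theta+\sigma\delta$ in class 1 and $\theta-\sigma\delta$ in class 2. The expected length is exactly $L$, so these models lie in $\mathcal P_{1/2}$ for large $n$. With $\alpha$ as in Appendix B, Lemma 5 and $d\theta\to0$ give
$$E\Delta(\widehat{\mathcal M})\ge(1-o(1))\,d\delta\,(1-\alpha).\tag{15}$$

Let $Q$ be the law of the data when $\delta=0$. Let $\Lambda_j^\sigma$ be the likelihood ratio of column $j$, made relevant with sign $\sigma$, against $Q$. Let $A_b^\sigma$ be the average of $\Lambda_j^\sigma$ over block $b$. Then
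$$\alpha_b=\frac12\sum_\sigma E_Q\Big[\frac1B\sum_{j\in\widehat{\mathcal M}\cap\text{block }b}\Lambda_j^\sigma\prod_{b'\ne b}A_{b'}^\sigma\Big].$$
Under $Q$ and given the labels, the $\Lambda_j^\sigma$ are independent over $j$. They have mean one and second moment $[1+z^2/\{n(1-\theta)\}]^n\le v$, where $v=e^{2z^2}$. The product thus has conditional mean one and variance at most $e^{dv/B}-1$. This tends to zero because $d^2=o(m)$.

The factor in front of the product is at most $A_b^\sigma$, which has conditional mean one and is conditionally independent of the product. So replacing the product by one changes $\alpha_b$ by $o(1)$, uniformly over all rules. Put $\bar\Lambda_j=(\Lambda_j^++\Lambda_j^-)/2$. For every $\tau>0$, the inequality $\bar\Lambda_j\le\tau+(\bar\Lambda_j-\tau)_+$ gives
$$\alpha\le\frac{\tau m}{dB}+E_Q(\bar\Lambda_j-\tau)_++o(1),\tag{16}$$
where $j$ is any word in a block.

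We have $\Lambda_j^\sigma=\prod_i(1+\sigma\zeta_i)$, with $\zeta_i=(3-2Y_i)\delta(X_{ij}-\theta)/\{\theta(1-\theta)\}$. Under $Q$, the $\zeta_i$ are independent and centered, are bounded by a quantity tending to zero, and have total variance tending to $z^2$. Hence $\sum_i\zeta_i\to zZ$ in law and $\sum_i\zeta_i^2\to z^2$ in probability. It follows that $\bar\Lambda_j$ converges in law to $e^{-z^2/2}\cosh(zZ)$, and its second moment is bounded.

Choose $\tau=e^{-z^2/2}\cosh(zt)$. Since $m/(dB)\to\bar F(t)$, the right side of (16) tends to
$$E\{e^{-z^2/2}\cosh(zZ)\mathbb 1(|Z|>t)\}=P(|Z+z|>t).$$
Substitute this into (15), use $\delta\sim z\bar F(t)^{1/2}\sqrt{w_0/n}$, and take the supremum over $t$ and $z$. ∎

## APPENDIX D. PROOF OF THEOREM 3

*Upper bound.* We may assume $n\ge3d$, since otherwise the stated rate is of constant order. Let $i$ be the first index with $2^i\ge\min\{2d,p\}$. Then $|\mathcal M_i|\le8d$ and $i\le2d$. Either $\mathcal M_i$ contains all words, or Lemma 4 applies. In both cases $E\Delta(\mathcal M_i)$ is at most $C$ times the stated rate.

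Let $\hat g_i$ be the classifier fitted on $\mathcal M_i$. The excess risk of a plug-in rule is at most the $L_1$ distance between the true and estimated joint laws. Computing $\hat\pi_k$ and $\eta_j$ on the second subsample, we obtain
$$\mathrm{err}(\hat g_i)-R(\mathcal M_i)\le\sum_k|\hat\pi_k-\pi_k|+2\Big(\sum_{j\in\mathcal M_i}\eta_j^2\Big)^{1/2}.$$
This subsample is independent of $\mathcal M_i$, so the expectation is at most $C\sqrt{d/n}$.

On the third subsample, Hoeffding's inequality shows that the empirical error of $\hat g_l$ differs from its true error by more than $\{(l+x)/n'\}^{1/2}$ with probability at most $2e^{-2(l+x)}$. Summing over $l$, all these differences are at most $(l/n')^{1/2}+\omega$ for some random variable $\omega\ge0$ with $E\omega\le C/\sqrt n$. The selected classifier thus has error at most $\mathrm{err}(\hat g_i)+2(i/n')^{1/2}+2\omega$. This proves the upper bound.

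*Lower bound.* Use the blocks of Appendix B with
$$B=\lfloor\min\{L,p/d\}\rfloor,\quad\theta=\frac1{4d},\quad\kappa=c_1\log(2B),\quad\delta=\min\{\theta,\sqrt{\theta\kappa/n}\},$$
where $c_1$ is chosen below. Now $J_b$ has probability $\theta+\sigma_b\delta$ in class 1, and the $\sigma_b$ are independent uniform signs. Condition (9) holds. As in (11), $I\{(J_b,\sigma_b);\text{data}\}\le\kappa$. At least $d/2$ of the signs agree, so Lemma 5 and (8) give
$$1-R^*\ge(1+d\delta/8)/K.\tag{17}$$

Given the data, no classifier has posterior expected accuracy above $\{1+\mathrm{TV}(\bar P_1,P_0)\}/K$, where $\bar P_1$ is the posterior mean of $P_1$. The posterior factorizes over blocks, and hence so does $\bar P_1$. In block $b$, its density with respect to $P_0$ is
$$1+\delta\sum_j\mu_j\frac{x_j-\theta}{\theta(1-\theta)},\qquad\mu_j=E\{\sigma_b\mathbb 1(J_b=j)\mid\text{data}\}.$$
The chi-square divergence in this block is $\delta^2\sum_j\mu_j^2/\{\theta(1-\theta)\}\le8d\delta^2\sum_j\mu_j^2$.

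We bound $E\sum_j\mu_j^2$ in two ways. First, $\sum_j|\mu_j|$ is at most the $L_1$ distance between the posterior and prior laws of $(J_b,\sigma_b)$. Pinsker's inequality therefore gives $E\sum_j\mu_j^2\le2\kappa$. Second, $\sum_j\mu_j^2\le\max_jP(J_b=j\mid\text{data})$. For $B\ge2$, Fano's inequality therefore gives $E\sum_j\mu_j^2\le(\kappa+\log2)/\log B$.

Use the second bound when $B$ exceeds a large absolute constant, and the first otherwise. For a small absolute constant $c_1$, this yields $E\sum_j\mu_j^2\le2^{-11}$ for every $B$. Consequently,
$$E\,\mathrm{TV}(\bar P_1,P_0)\le(8d^2\delta^2\,2^{-11})^{1/2}=d\delta/16.$$
By (17), the average excess risk is at least $d\delta/(16K)$, which has the stated order. ∎

## APPENDIX E. PROOF OF THEOREM 4

The upper bound in (i) follows from (7). For the lower bounds, we use two-group models. The event $\mathcal E=\{\min_kn_k\ge n/(2K)\}$ has probability at least $0.9$ for large $n$. Let $G_j$ be any one of $n\hat I_j$, $n\hat I_j^{DT}$ and $\chi_j^2$.

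*Comparison of the statistics.* Define $H_j^2=\min_{a\in[0,1]}\sum_kn_kh^2(\hat\theta_{kj},a)$. On $\mathcal E$, we have $\hat\theta_{kj}\le2K\hat\theta_j$ and $1-\hat\theta_{kj}\le2K(1-\hat\theta_j)$. Hence
$$H_j^2\le n\hat I_j\le\chi_j^2\le(1+\sqrt{2K})^2\sum_kn_kh^2(\hat\theta_{kj},\hat\theta_j)\le4(1+\sqrt{2K})^2H_j^2.$$
The last step uses the triangle inequality and the convexity of $h^2$. The same inequalities hold for the truncated table. Truncation changes $H_j$ by at most $\sqrt{2K}$, because $n_kh^2(0,1/n_k)\le2$. Thus, on $\mathcal E$,
$$H_j^2/2-2K\le G_j\le C(H_j^2+1).\tag{18}$$

*The relevant words.* Let $0<s\le n/(4d)$ and $0<\varepsilon\le1$. Put $\theta=1/(4d)$ and $\delta=(\varepsilon s\theta/n)^{1/2}$, so that $\delta\le\theta$. Take $d$ words with probability $\theta+\delta$ in class 1 and $\theta$ in the other classes. Their total frequency is at most $1/2$. Taking $a=\theta$ in the definition of $H_j$ shows that $E(H_j^2\mid\text{labels})\le2K+4\varepsilon s$. By (18), each of these words satisfies
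$$P(G_j\ge x,\ \mathcal E)\le C(1+\varepsilon s)/x\qquad(x>0).\tag{19}$$
By Lemma 5, any rule that omits at least $d/4$ of them in expectation has
$$E\Delta\ge d\delta/(16K)\ge c\sqrt{\varepsilon ds/n}.\tag{20}$$

*Part (i).* Let $A=\min\{nL,p\}$ and take $c_0\le1/2$. If $n/d<n_0$, Theorem 1 gives a constant lower bound for every rule. Otherwise let
$$s=\big\lfloor(4K)^{-1}\min\{\log(A/m),\,n/d\}\big\rfloor.$$
By taking $c_0$ small and $n_0$ large, we can make $s$ exceed any prescribed constant depending on $K$. In particular, we take $s\ge5$.

Add $p_0=\lfloor A/(2s)\rfloor$ irrelevant words of probability $s/n$, and give all remaining words probability zero. Since $p_0\le p/2$ and $p_0s/n\le L/2$, the model lies in $\mathcal P$. Call an added word *spurious* if it occurs in exactly $s$ documents, all from class 1. Given labels in $\mathcal E$, the added words are spurious independently, each with probability
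$$\binom{n_1}s\Big(\frac sn\Big)^s\Big(1-\frac sn\Big)^{n-s}\ge\Big(\frac{n_1}n\Big)^se^{-s}\ge(2eK)^{-s}\ge\sqrt{m/A}.$$
The expected number of spurious words is at least $m\sqrt{A/m}/(4s)$, which exceeds $8m$ for small $c_0$. By Chebyshev's inequality, there are at least $m$ of them with conditional probability at least $0.9$.

On $\mathcal E$, comparing classes 1 and 2 shows that a spurious word has
$$H_j^2\ge\frac n{4K}\,h^2(s/n_1,0)\ge\frac s{4K}.$$
By (18), its score is at least $s/(16K)$ for large $s$. It also survives the deletion of words seen fewer than five times.

For a small constant $\varepsilon$ and large $s$, the bound (19) at $x=s/(16K)$ is at most $1/4$. Each relevant word is therefore strictly outranked by $m$ spurious words with probability at least $1/2$. Now (20) gives the lower bound $c\min\{1,\sqrt{(d/n)\log(A/m)}\}$, which has the order of $\psi(A)$.

*Part (ii).* Take $s=\min\{\log n,\,n/(4d)\}$, and give all irrelevant words probability zero. For small $\varepsilon$ and large $n$, (19) shows that each relevant word reaches the BIC threshold with probability at most $1/4$. The expected number of relevant words in $\widehat{\mathcal M}_{BIC}$ is then at most $1+d/4\le3d/4$. Inequality (20) completes the proof. ∎

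## REFERENCES

[1] Abramovich, F. and Grinshtein, V. (2019). High-dimensional classification by sparse logistic regression. *IEEE Transactions on Information Theory* **65** 3068–3079.

[2] Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory* **66** 6297–6302.

[3] Blum, A. (1992). Learning Boolean functions in an infinite attribute space. *Machine Learning* **9** 373–386.

[4] Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Annals of Statistics* **46** 1837–1875.

[5] Donoho, D. and Jin, J. (2009). Feature selection by higher criticism thresholding achieves the optimal phase diagram. *Philosophical Transactions of the Royal Society A* **367** 4449–4470.

[6] Donoho, D. L. and Kipnis, A. (2022). Higher criticism to compare two large frequency tables, with sensitivity to possible rare and weak differences. *Annals of Statistics* **50** 1447–1472.

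[7] Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B* **70** 849–911.

[8] Gao, Z. (2019). Five shades of grey: phase transitions in high-dimensional multiple testing. arXiv:1910.05701.

[9] Genovese, C. R., Roeder, K. and Wasserman, L. (2006). False discovery control with p-value weighting. *Biometrika* **93** 509–524.

[10] Guan, G., Shan, N. and Guo, J. (2018). Feature screening for ultrahigh dimensional binary data. *Statistics and Its Interface* **11** 41–50.

[11] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58** 13–30.

[12] Huang, D., Li, R. and Wang, H. (2014). Feature screening for ultrahigh dimensional categorical data with applications. *Journal of Business and Economic Statistics* **32** 237–244.

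[13] Ignatiadis, N., Klaus, B., Zaugg, J. B. and Huber, W. (2016). Data-driven hypothesis weighting increases detection power in genome-scale multiple testing. *Nature Methods* **13** 577–580.

[14] Li, S., Xia, R., Zong, C. and Huang, C.-R. (2009). A framework of feature selection methods for text categorization. *Proceedings of the 47th Annual Meeting of the ACL and the 4th IJCNLP* 692–700.

[15] Moryoussef, G. and Kipnis, A. (2026). Multiclass classification with rare useful features: fundamental limits and the optimality of diversity pursuit higher criticism thresholding. arXiv:2611.02255.

[16] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

[17] Yang, Y. and Pedersen, J. (1997). A comparative study on feature selection in text categorization. *Proceedings of the Fourteenth International Conference on Machine Learning* 412–420.
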